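# The Cost of a Shared Direction: Nearly Tight Spectral Bounds for Black-Box Attacks on $\ell_2$ Sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear sketch with $k$ rows can answer about $k^2$ adaptive norm queries, and in general no more. The known attacks that reach this limit repeat one signal direction in every query. We show that this feature is unavoidable, and we nearly determine how much repetition an attack needs.

Define the *load* of a query sequence to be the largest eigenvalue of $\sum_t v_tv_t^\top/\|v_t\|^2$. For $T$ from polynomial to nearly exponential in $k$, we prove that a Gaussian sketch with a stateless estimator answers $T$ adaptive queries to constant accuracy, provided their load is at most $ck^2/\log T$. The queries may be dense. Conversely, we give an attack with $T$ queries and load $O(k^2(\log\log T)^2/\log T)$ that defeats every sketching matrix and every responder in sufficiently high dimension. Thus the quadratic barrier applies to each direction separately, and it falls by a factor of about $\log T$ in an interaction of length $T$.

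## 1 Introduction

Linear sketching replaces a vector $v\in\mathbb R^n$ by a short summary $Av\in\mathbb R^k$. When $A$ is a Johnson–Lindenstrauss (JL) or AMS matrix [13, 2], the Euclidean norm $\|v\|$ can be estimated from the summary. One matrix then serves exponentially many inputs, provided they are chosen in advance. If they are not, earlier estimates can help to locate an input on which the matrix fails.

The *black-box model* captures this risk. The matrix is fixed and hidden, and the following steps repeat:

1. The adversary selects $v$, using all previous responses.
2. The responder receives $Av$.
3. The responder returns an estimate of $\|v\|$.

On the positive side, estimators based on differential privacy or subsampling answer $\tilde\Omega(k^2)$ such queries at constant accuracy [12, 3]. Recent stateful responders improve the dependence on accuracy [7, 10].

On the negative side, Hardt and Woodruff [11] gave a polynomial attack on general matrices, and Cohen et al. [5] gave a quadratic attack on the AMS sketch. Ahmadian, Cohen and Stemmer [1] obtained a quadratic attack on general matrices. It either causes errors or produces an input that fools the optimal estimator for its query distribution. Cohen and Stemmer [7] then forced errors from every responder with $O(k^2\log k)$ queries.

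These results settle the worst-case number of queries up to logarithms, but give no guarantee for longer interactions. Moreover, the attacks of [1, 7] have a special form. Every query is $we_h+u$, with fresh noise $u$ and *the same* signal direction $e_h$. Must an attack concentrate on one direction in this way? Could it avoid doing so by making more queries?

The closest earlier result concerns cardinality sketches. Cohen, Singhal and Stemmer [6] showed that these can answer exponentially many queries if each key occurs in at most about $k^2$ of them. Counting occurrences of keys does not resolve our questions, because with dense vectors every key occurs in every query.

### 1.1 Overview of contributions

Write $\hat v=v/\|v\|$. The **load** of nonzero queries $v_1,\dots,v_T$ is
$$\Big\|\sum_t\hat v_t\hat v_t^\top\Big\|=\max_{\|x\|=1}\sum_t\langle x,\hat v_t\rangle^2 .$$
The load does not depend on a basis. By Cauchy–Schwarz it is at most the largest number of queries that share a key, and it can be far smaller. For example, $T$ isotropic Gaussian queries typically have load $O(1+T/n)$. The attacks of [1, 7] have load proportional to their length.

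**Theorem 1.1 (Load threshold).** *Fix $\alpha\in(0,1/2]$ and $\delta\in(0,1/5)$. There are $c,C>0$ such that the following hold for all large $k$ and all $k^5\le T\le\exp(ck/\log^2k)$.*

*(i) For every $n$, a Gaussian $k\times n$ matrix admits a stateless estimator with the following guarantee. Against any adversary that makes at most $T$ queries, of load at most*
$$c\,k^2/\log T,$$
*all responses have relative error at most $\alpha$ with probability at least $1-\delta$.*

*(ii) For $n\ge T$, there is an adversary that makes at most $T$ queries, of load at most*
$$C\,k^2(\log\log T)^2/\log T,$$
*and forces a relative error above $\alpha$ with probability at least $1/5$, for every $k\times n$ matrix and every responder.*

Part (i) shows that the common signal of [1] is necessary. In any successful universal attack with $\tilde O(k^2)$ queries, some direction has average squared cosine $1/\mathrm{polylog}\,k$ with the queries. Attacks that use only spherical noise on subspaces of dimension at least $k$ need $\tilde\Omega(k^3)$ queries, even if the subspaces are chosen adaptively (Corollary 3.2).

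Part (ii) shows that additional queries do reduce the required load. Polynomially many queries already allow load $o(k^2)$. For $T=\exp(k^\beta)$ with $0<\beta<1$, the threshold is $\tilde\Theta(k^{2-\beta})$.

The usual privacy analysis does not yield (i), since information about each row accumulates as $T$ grows. We study the posterior distribution of a row instead. It is symmetric, and we show that bounded load keeps its curvature close to that of a standard Gaussian. Passing from posterior means to accuracy follows an idea of Jung et al. [14]. Our bounded noise is of the type introduced by Dagan and Kur [8].

For (ii), we repeatedly run a short sequential version of the signed noise accumulation of [1]. Each run gives a vector whose sketch is slightly too long, and we delete that direction from a large subspace. Projecting out discovered directions goes back to [11], where they lie almost in the row space of $A$. Ours are only weakly biased, and deleting them is also what keeps the load small.

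**Scope and limitations.** The two load bounds differ by a factor of $(\log\log T)^2$. We do not optimize the dependence on $\alpha$. Part (i) assumes independent Gaussian entries. Part (ii) needs a large ambient dimension, as any long interaction of small load does, since the load is at least $T/n$. It guarantees one error, whereas [7] obtains a constant error rate within a round.

**Roadmap.** Sections 3 and 4 describe and analyze the estimator. Sections 5 and 6 do the same for the attack. The lemmas are proved in the appendices.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $\preceq$ for the semidefinite order, and $P_V$ for the projection onto $V$. Logarithms are natural. The letter $C$ denotes a constant that may change between occurrences. We use three standard facts.

**Fact 2.1 (Matrix supermartingale bound [15]).** Let $X_1,X_2,\dots$ be adapted, bounded, symmetric $d\times d$ random matrices, and let $\mathbb E_{s-1}$ denote expectation given the past. With probability at least $1-de^{-x}$, for all $t$,
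$$\sum_{s\le t}X_s\preceq\sum_{s\le t}\log\mathbb E_{s-1}e^{X_s}+xI .$$

If $0\preceq X_s\preceq I$ and $M_s=\mathbb E_{s-1}X_s$, then $\log\mathbb E_{s-1}e^{\pm X_s}\preceq(e^{\pm1}-1)M_s$. Hence each of
$$\sum X_s\preceq2\sum M_s+xI,\qquad\sum M_s\preceq2\sum X_s+2xI\tag{1}$$
holds with probability at least $1-de^{-x}$.

**Fact 2.2 (Brascamp–Lieb [4]).** Let $a$ have density proportional to $e^{-U}$ on a convex set, on which $\nabla^2U\succeq\kappa I$ with $\kappa>0$. Then $\operatorname{Var}\langle a,v\rangle\le1/\kappa$ for every unit $v$. If $a$ is centered, applying this to exponential tilts gives $\Pr[|\langle a,v\rangle|>x]\le2e^{-\kappa x^2/2}$.

**Fact 2.3 (Gaussian matrices [9]).** Let $m\le N$, and let $G\in\mathbb R^{N\times m}$ have independent $\mathcal N(0,1/N)$ entries. With probability at least $1-2e^{-Nx^2/2}$, all singular values of $G$ lie within $\sqrt{m/N}+x$ of $1$.

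## 3 Estimator description

The rows of $A$ are $a_i^\top/\sqrt k$, with independent $a_i\sim\mathcal N(0,I_n)$. Put
$$f(\omega)=\exp\frac1{1-\omega^2}\quad\text{for }|\omega|<1,\qquad f(\omega)=\infty\quad\text{otherwise}.$$

> **Algorithm 1: JL estimator with bounded noise.** Let $\sigma=\alpha/4$. On each sketch $Av$, draw a fresh $\xi$ with density proportional to $e^{-f}$, and return $\|Av\|\,e^{\sigma\xi/2}$.

**Theorem 3.1 (Robustness).** *There is an absolute constant $C$ with the following property. Let $\alpha,\delta\in(0,1/2]$, $T\ge p\ge1$ and $\ell=\log(T/(\alpha\delta))$. Suppose that*
$$k\ge C\alpha^{-2}\big(\sqrt{p\ell}+\ell\log^2\ell\big).$$
*For any adversary making at most $T$ queries of load at most $p$, with probability at least $1-\delta$, both the response to $v_t$ and $\|Av_t\|$ lie in $(1\pm\alpha)\|v_t\|$ for all $t$.*

This implies Theorem 1.1(i). For an unrestricted adversary, the guarantee covers all queries made before the load exceeds $p$, since we may stop the adversary at that point.

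### 3.1 Diffuse queries and monitoring

**Corollary 3.2 (Diffuse queries).** *Fix $\alpha$ and $\delta$, let $k$ be large, and let $k\le m\le n\le e^{\sqrt k}$. Suppose each query satisfies $\mathbb E_{t-1}\hat v_t\hat v_t^\top\preceq I/m$. Then with probability at least $1-2\delta$, the first $\Omega(mk^2/\log n)$ responses have relative error at most $\alpha$.*

*Proof.* By (1), the load is at most $2T/m+\log(n/\delta)$ with probability at least $1-\delta$. Apply Theorem 3.1 with $T=\lfloor cmk^2/\log n\rfloor$, for which $\ell=O(\log n)$. ∎

The responder can also enforce the load condition using the sketches alone.

**Corollary 3.3 (Monitoring).** *In the setting of Theorem 3.1 with $p\ge3$, let the responder halt once the sketches $Av_1,\dots,Av_t$ have load at least $(p-2)/9$. Against any adversary making fewer than $T$ queries, with probability at least $1-\delta$ every response given is accurate.*

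*Proof.* Run the adversary against the unmonitored estimator through the first query that raises the true load above $p-2$, if there is one. Let $M$ have the normalized queries as columns, and let $x$ be its top right singular vector. Append the query $Mx$ and stop. This adversary has load at most $p$.

On the event of Theorem 3.1, all responses are accurate, $\|AM\|\ge\|M\|/2$, and the columns of $AM$ have norm at most $3/2$. The sketches then have load at least $\|M\|^2/9$, so the monitored responder has halted. ∎

For independent isotropic Gaussian queries with $n\ge k$, Fact 2.3 shows that the sketch load is typically $O(1+t/k)$. At fixed accuracy, the monitor therefore admits $\Omega(k^3/\log k)$ such queries.

## 4 Analysis of the estimator

Set
$$\epsilon=\alpha/100,\qquad\Lambda=C_0\ell,\qquad\Gamma=\sqrt{p\Lambda}+\Lambda\log^2\Lambda ,$$
where $C_0$ is a large absolute constant. By the choice of $C$ in Theorem 3.1, we may assume that $\Gamma/(k\sigma)$ is at most a sufficiently small constant times $\epsilon$.

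### 4.1 An idealized interaction

We first normalize the adversary. Fix its coins, and make it stop before exceeding load $p$ on any response sequence. The estimator is homogeneous, so we may assume that all queries are unit vectors.

We may also assume that $n=T$. Let $u_1,u_2,\dots$ be the Gram–Schmidt basis of the queries. Each $u_j$ is orthogonal to its predecessors and is determined by the noise and $Au_1,\dots,Au_{j-1}$. Thus $Au_j$ is a fresh Gaussian vector, and replacing each query by its coordinates in this basis preserves the law of the sketches and responses. If the adversary stops early, we pad it with unused coordinate vectors. The load remains at most $p$.

Let $\chi$ equal $\log$ on $[1/2,\infty)$, and extend it to $[0,1/2]$ by its second-order Taylor polynomial at $1/2$. Then $\chi$ is increasing and $C^2$, with $|\chi'|,|\chi''|\le4$. In the *idealized interaction*, the response to $v_t$ is $e^{y_t/2}$, where
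$$y_t=\chi(q_t)+\sigma\xi_t,\qquad q_t=\|Av_t\|^2 .$$
This agrees with Algorithm 1 as long as $q_t\ge1/2$. We analyze the idealized interaction.

### 4.2 The posterior of one row

Let $a=a_1$, and let $\mathcal G_t$ be generated by $a_2,\dots,a_k$ and $y_1,\dots,y_t$. Write $q_s^-=\frac1k\sum_{i\ge2}\langle a_i,v_s\rangle^2$. Each query is determined by earlier responses, so Bayes' rule shows that the density of $a$ given $\mathcal G_t$ is proportional to $e^{-U_t}$, where
$$U_t(x)=\frac{\|x\|^2}2+\sum_{s\le t}\phi_s\Big(\frac{\langle x,v_s\rangle^2}k\Big),\qquad\phi_s(z)=f\Big(\frac{y_s-\chi(q_s^-+z)}\sigma\Big).$$
The function $U_t$ is even. Define the symmetric convex set
$$K_t=\{x:\langle x,v_s\rangle^2\le\Lambda\text{ for all }s\le t\}.$$
Let $S_t\in\mathcal G_t$ be the event that $U_t$ is finite and $\|\nabla^2U_t-I\|\le\epsilon$ throughout $2K_t$.

**Lemma 4.1 (Curvature).** *There is an event $\mathcal E$ of probability at least $1-CTe^{-\Lambda/2}$ on which, for every $t\le T$, $a\in K_t$ implies $S_t$.*

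The proof is in Appendix A. The leading term of $\nabla^2U_t-I$ is a martingale sum of the matrices $v_sv_s^\top$, so its variance is governed by the load.

Curvature on $K_t$ makes it unlikely that the next query expels $a$ from $K_{t+1}$. This gives the following lemma, proved in Appendix B. Let $\mathcal H$ be generated by $y_1,\dots,y_T$.

**Lemma 4.2 (Posterior isotropy).** *With probability at least $1-\delta$,*
$$\big\|\mathbb E[A^\top A\mid\mathcal H]-I\big\|\le6\epsilon .$$

### 4.3 Proof of the robustness theorem

The set $J_t=\{q\ge0:|\chi(q)-y_t|<\sigma\}$ is an interval determined by $\mathcal H$. It always contains $q_t$, so it also contains
$$m_t=\mathbb E[q_t\mid\mathcal H]=v_t^\top\,\mathbb E[A^\top A\mid\mathcal H]\,v_t .$$
On the event of Lemma 4.2, we have $|\chi(m_t)|\le12\epsilon$ for all $t$. Hence
$$|y_t|\le\sigma+12\epsilon,\qquad|\chi(q_t)|\le2\sigma+12\epsilon=0.62\alpha<\log2 .$$
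Every $q_t$ therefore exceeds $1/2$, and the real and idealized interactions coincide. Both $e^{y_t/2}$ and $\sqrt{q_t}$ lie in $1\pm\alpha$. ∎

## 5 Attack description

**Definition 5.1 (Gap problem).** For $\gamma>1$, the responder returns a sign. It must return $-1$ if $\|v\|\le1$ and $+1$ if $\|v\|\ge\gamma$.

As in [1, 7], the responder may be *informed*. It knows $A$ and the adversary's entire past execution, and it may choose a new randomized rule before each query. It sees the current query only through its sketch.

**Theorem 5.2 (Attack efficacy).** *Fix $\gamma>1$. Let $k$ be sufficiently large, $k^5\le T\le e^k$, and $n\ge T$. There is an attack with at most $T$ queries and load $O_\gamma(k^2(\log\log T)^2/\log T)$ that, for every $A\in\mathbb R^{k\times n}$ and every informed responder, causes a gap error with probability at least $1/5$.*

An estimate with relative error at most $1/2$ solves the gap problem for $\gamma=4$, so this implies Theorem 1.1(ii).

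### 5.1 Parameter setting and algorithm

The attack uses only $T$ coordinates, so we assume $n=T$. Set
$$L=\log T,\qquad W=12\gamma,\qquad\rho=\frac{25\log L}L,\qquad r=\lceil(288W\rho k)^2\rceil,$$
$$\eta=r^{-1/2},\qquad N_0=\lfloor T^{3/5}\rfloor,\qquad N_1=\lceil T^{1/2}\rceil .$$
For large $k$ we have $\rho\le1/10$, $\rho k\ge1$ and $r\le k^2$. In particular, $rN_0\le T$.

> **Algorithm 2: Low-load attack.** Let $V$ be a uniformly random subspace of dimension $N_0$. While $N=\dim V$ exceeds $N_1$, run the following *epoch*.
>
> 1. Draw $\mu_0\sim\mathcal N(0,P_V/N)$ and set $\nu_0=0$.
> 2. For $i=1,\dots,r$:
>    - Draw independent $g_i\sim\mathcal N(0,P_V/N)$ and $b_i\sim\mathcal N(0,I/n)$.
>    - Choose a query type uniformly: *low* ($w=0$), *high* ($w=W$), or *probe* ($w$ uniform in $[0,W]$).
>    - Query $v=\frac13\big(w(\mu_{i-1}+\nu_{i-1})+g_i+b_i\big)$.
>    - For a probe, let $s_i$ be the response. Otherwise, let $s_i$ be an independent fair sign.
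>    - Set $\mu_i=\mu_{i-1}+\eta s_ig_i$ and $\nu_i=\nu_{i-1}-\rho\eta s_ib_i$.
> 3. Choose $u$ uniformly among $\hat\mu_0,\dots,\hat\mu_r$, and replace $V$ by $V\cap u^\perp$.

## 6 Analysis of the attack

Row operations and additional rows lose no information, so we may assume $AA^\top=nI_k$. For the current epoch, define
$$\Sigma=\frac1NAP_VA^\top,\qquad R=(\Sigma+\rho^2I)^{-1},\qquad\|y\|_R^2=y^\top Ry .$$
Then $Ag_i\sim\mathcal N(0,\Sigma)$ and $Ab_i\sim\mathcal N(0,I)$. A *miss* is a response of $+1$ to a low query or of $-1$ to a high query.

### 6.1 The gain lemma

The first lemma is a vector form of the gain lemma of [1]. It says that a responder that seldom misses must correlate with the noise.

**Lemma 6.1 (Gain).** *Condition on the execution before step $i$ of an epoch. Let $e$ be the conditional probability of a miss, and let $x=A(\mu_{i-1}+\nu_{i-1})$. There is $h\in\mathbb R^k$ such that*
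$$\mathbb E[s_iAg_i]=\Sigma h,\qquad\mathbb E[s_iAb_i]=h,\qquad\langle h,x\rangle=\frac2W\Big(\frac13-e\Big).$$

It follows that the deleted direction has a longer sketch than a typical direction of $V$. The vector $\nu_i$ prevents the responder from avoiding this by relying on directions in which $\Sigma$ is very small.

**Lemma 6.2 (Epoch progress).** *Suppose every query has unconditional miss probability at most $1/4$. Then in every epoch,*
$$\mathbb E\|Au\|_R^2\ge\mathbb E\operatorname{tr}(R\Sigma)+\rho k .$$

Both lemmas are proved in Appendix C.

### 6.2 Bounding the load

**Lemma 6.3 (Load).** *With probability at least $0.95$, all low queries have norm at most $1$, all high queries have norm at least $\gamma$, and the load is at most $CW^2rL$.*

The proof is in Appendix D. The deleted vectors are orthonormal, and each is a random representative of the signals of its epoch. Hence the signals cannot concentrate in any direction.

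### 6.3 Proof of the attack efficacy theorem

Suppose every query has miss probability at most $1/4$. We use the potential $\Phi=\log\det(\Sigma+\rho^2I)$, which is always at least $k\log\rho^2$. Initially $\mathbb E\Sigma=I$, so $\mathbb E\Phi\le k\log(1+\rho^2)$ by concavity.

An epoch replaces $\Sigma$ by
$$\Sigma+\frac{\Sigma-(Au)(Au)^\top}{N-1}.$$
By concavity and Lemma 6.2, the expected change in $\Phi$ is at most
$$\frac{\mathbb E\big[\operatorname{tr}(R\Sigma)-\|Au\|_R^2\big]}{N-1}\le-\frac{\rho k}{N-1}.$$
Over all epochs, $\sum1/(N-1)\ge\log(N_0/N_1)\ge L/11$. Therefore
$$\tfrac{25}{11}\log L=\rho L/11\le\log(1+\rho^{-2})\le2\log L,$$
a contradiction.

So some query is a miss with probability above $1/4$. On the event of Lemma 6.3, every miss is a gap error. Make the adversary stop before its load would exceed
$$CW^2rL=O_\gamma(k^2\log^2L/L).$$
This changes nothing on that event. An error thus occurs with probability at least $1/4-1/20=1/5$. ∎

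## 7 Conclusion

Up to a factor of $(\log\log T)^2$, the load that a $k$-row sketch can tolerate over $T$ adaptive queries is $k^2/\log T$. The attack of [1] cannot be freed of its common signal, and spreading an attack over more queries saves only a factor of about $\log T$ in load.

**Theory questions.** The remaining gap comes from the logarithmic range of the potential $\Phi$, and we do not know which bound is closer to the truth. It is also open whether Theorem 3.1 holds for sign matrices, where the curvature argument is unavailable. Finally, can a stateful responder combine the load guarantee with the accuracy dependence of [10]?

## A Proof of the curvature lemma

**Properties of the noise.** Let $D(\omega)=\log f(\omega)=1/(1-\omega^2)\ge1$. Differentiation gives
$$|f'|\le2fD^2,\qquad|f''|\le14fD^4.\tag{2}$$
If $|\omega'-\omega|\le1/(4D(\omega)^2)$, then $|\omega'|<1$ and $1/D(\omega')\ge1/D(\omega)-1/(2D(\omega)^2)$. In that case
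$$D(\omega')\le D(\omega)+1,\qquad f(\omega')\le e\,f(\omega).\tag{3}$$
Also $\mathbb Ee^{f(\xi)/2}\le C$, since $\xi$ has density proportional to $e^{-f}$ on a bounded interval.

**The event $\mathcal E$.** Let $\iota_s$ be the indicator of $f(\xi_s)\le\Lambda$, and put
$$X_s=\iota_s\,\chi'(q_s)f'(\xi_s),\qquad Y_s=\iota_s\,f(\xi_s)D(\xi_s)^4 .$$
Let $\mathcal E$ be the event that every $\iota_s$ equals $1$ and that, for all $t$,
$$\Big\|\sum_{s\le t}X_sv_sv_s^\top\Big\|\le C\Gamma,\qquad\sum_{s\le t}Y_sv_sv_s^\top\preceq\frac{C\Gamma^2}\Lambda I.\tag{4}$$
By Markov's inequality, some $\iota_s$ vanishes with probability at most $CTe^{-\Lambda/2}$.

To prove (4), use the filtration generated by $A$ and the past noise. Both $v_s$ and $q_s$ are predictable. For any bounded scalar $Z$,
$$\log\mathbb E_{s-1}e^{Zv_sv_s^\top}=\big(\log\mathbb E_{s-1}e^Z\big)v_sv_s^\top .$$

The variable $X_s$ is conditionally symmetric. For $|\theta|\le1/(32\log^2\Lambda)$, (2) gives $|\theta X_s|\le f(\xi_s)/4$. Hence
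$$\mathbb E_{s-1}e^{\theta X_s}\le1+\frac{\theta^2}2\,\mathbb E_{s-1}\big[X_s^2e^{f(\xi_s)/4}\big]\le e^{C\theta^2}.$$
Take $\theta=\min\{\sqrt{\Lambda/p},\,1/(32\log^2\Lambda)\}$ and apply Fact 2.1 to $\pm\theta X_sv_sv_s^\top$. Since the load is at most $p$, the first norm in (4) is at most $C\theta p+\Lambda/\theta\le C\Gamma$, except with probability $2Te^{-\Lambda}$.

For the second bound, take $\theta=1/(4\log^4\Lambda)$. Then $\theta Y_s\le f(\xi_s)/4$, so
$$\mathbb E_{s-1}e^{\theta Y_s}\le1+\theta\,\mathbb E\big[Y_se^{f(\xi_s)/4}\big]\le e^{C\theta}.$$
Fact 2.1 bounds the sum by $Cp+4\Lambda\log^4\Lambda\le C\Gamma^2/\Lambda$, except with probability $Te^{-\Lambda}$.

**The Hessian.** Assume $\mathcal E$ and $a\in K_t$, and let $s\le t$. The value $z_s^*=\langle a,v_s\rangle^2/k$ lies in $[0,4\Lambda/k]$. At $z=z_s^*$, the argument of $f$ in $\phi_s(z)$ equals $\xi_s$. As $z$ ranges over this interval, the argument differs from $\xi_s$ by at most
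$$\frac{16\Lambda}{k\sigma}\le\frac1{4\log^2\Lambda}\le\frac1{4D(\xi_s)^2}.$$
By (2) and (3), $\phi_s$ is finite on the interval and satisfies $|\phi_s''|\le CY_s/\sigma^2$ there. Moreover, $\phi_s'(z_s^*)=-X_s/\sigma$.

For $x\in2K_t$, the value $z_s=\langle x,v_s\rangle^2/k$ lies in the same interval, and
$$\nabla^2U_t(x)-I=\frac2k\sum_{s\le t}\big(\phi_s'(z_s)+2z_s\phi_s''(z_s)\big)v_sv_s^\top .$$
The expression in parentheses differs from $-X_s/\sigma$ by at most $C\Lambda Y_s/(k\sigma^2)$. So (4) gives
$$\|\nabla^2U_t(x)-I\|\le C\frac\Gamma{k\sigma}+C\Big(\frac\Gamma{k\sigma}\Big)^2\le\epsilon .\qquad∎$$

## B Proof of the posterior isotropy lemma

We need a variance estimate. Its lower bound is a Hellinger form of the classical Cramér–Rao argument.

**Claim B.1.** *Let $K$ be a symmetric convex set containing the unit ball. Let $U$ be even, with $\|\nabla^2U-I\|\le\epsilon$ on $2K$. Let $\pi$ be the probability density proportional to $e^{-U}$ on $2K$, and suppose $\pi(K)\ge1-\epsilon^2$. Then for every unit $v$,*
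$$1-4\epsilon\le\mathbb E_\pi\langle x,v\rangle^2\le1+2\epsilon .$$

*Proof.* The upper bound follows from Fact 2.2. For the lower bound, let $\pi_\pm(x)=\pi(x\mp\sqrt\epsilon\,v)$. For $x\in K$, the segment with endpoints $x\pm\sqrt\epsilon\,v$ lies in $2K$. The Hessian bound then gives
$$\sqrt{\pi_+(x)\pi_-(x)}\ge e^{-(1+\epsilon)\epsilon/2}\,\pi(x).$$
Consequently,
$$\int\big(\sqrt{\pi_+}-\sqrt{\pi_-}\big)^2\le(1+\epsilon)\epsilon+2\epsilon^2=(1+3\epsilon)\epsilon .$$
Write $m=\mathbb E_\pi\langle x,v\rangle^2$. By Cauchy–Schwarz and $(\sqrt{\pi_+}+\sqrt{\pi_-})^2\le2(\pi_++\pi_-)$,
$$4\epsilon=\Big(\int\langle x,v\rangle(\pi_+-\pi_-)\Big)^2\le(1+3\epsilon)\epsilon\cdot4(m+\epsilon).$$
Thus $m\ge(1+3\epsilon)^{-1}-\epsilon\ge1-4\epsilon$. ∎

*Proof of Lemma 4.2.* On $S_t$, the law of $a$ given $\mathcal G_t$ and $a\in K_t$ is symmetric and satisfies Fact 2.2 with $\kappa=1/2$. The next query is $\mathcal G_t$-measurable, so
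$$\Pr[S_t\text{ and }a\in K_t\setminus K_{t+1}]\le2e^{-\Lambda/4}.$$

Let $\mathcal B$ be the event that $S_T$ fails or $a\notin K_T$. Suppose $\mathcal E$ and $\mathcal B$ both hold. By Lemma 4.1, $a\notin K_T$, and $S_t$ holds at the last time $t\ge0$ with $a\in K_t$. A union bound therefore gives $\Pr[\mathcal B]\le CTe^{-\Lambda/4}$.

Define
$$M=\mathbb E[aa^\top\mid\mathcal G_T],\qquad\beta=\mathbb E\big[(1+\|a\|^2)\mathbf 1_{\mathcal B}\mid\mathcal G_T\big].$$
Since $a\in\mathbb R^T$, Cauchy–Schwarz gives $\mathbb E\beta\le3T\sqrt{\Pr[\mathcal B]}$. This is at most $\delta\epsilon^3/2$ when $C_0$ is large.

Suppose first that $\beta\le\epsilon^2$. Then $S_T$ holds, since otherwise $\beta\ge1$. Claim B.1 applies to the posterior conditioned on $2K_T$, and yields
$$(1-\epsilon^2)(1-4\epsilon)I\preceq M\preceq(1+2\epsilon+\beta)I .$$

Suppose instead that $\beta>\epsilon^2$. By Fact 2.2, the complement of $\mathcal B$ contributes at most $2I$ to $M$. Hence $0\preceq M\preceq(2+\beta)I$, and $\|M-I\|\le1+\beta\le2\beta/\epsilon^2$.

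In both cases, $\|M-I\|\le5\epsilon+2\beta/\epsilon^2$. The rows are exchangeable given $\mathcal H$, so $\mathbb E[A^\top A\mid\mathcal H]=\mathbb E[M\mid\mathcal H]$. Finally, Markov's inequality gives $\mathbb E[\beta\mid\mathcal H]\le\epsilon^3/2$ with probability at least $1-\delta$. ∎

## C Proofs of the gain and epoch progress lemmas

*Proof of Lemma 6.1.* Let $\psi:\mathbb R^k\to[-1,1]$ be the mean response as a function of the sketch. Put $Z=Ag_i+Ab_i\sim\mathcal N(0,\Sigma+I)$ and $F(y)=\mathbb E\,\psi((y+Z)/3)$. Differentiating the Gaussian density gives
$$\nabla F(y)=(\Sigma+I)^{-1}\,\mathbb E\big[\psi((y+Z)/3)\,Z\big].$$
We also have $\mathbb E[Ag_i\mid Z]=\Sigma(\Sigma+I)^{-1}Z$ and $\mathbb E[Ab_i\mid Z]=(\Sigma+I)^{-1}Z$. Only probes contribute to the signed expectations, so the first two identities hold with
$$h=\frac1{3W}\int_0^W\nabla F(wx)\,dw .$$
The third follows from
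$$\langle h,x\rangle=\frac{F(Wx)-F(0)}{3W},\qquad e=\frac{1+F(0)}6+\frac{1-F(Wx)}6 .\qquad∎$$

*Proof of Lemma 6.2.* Write $y_i=A\mu_i$, $z_i=A\nu_i$, $\tau_i=1+i/r$, and $d=\mathbb E\operatorname{tr}(R\Sigma)\le k$. Consider the quadratic form
$$Q(y,z)=y^\top Ry-2\rho\,y^\top Rz-\rho^{-1}\|z\|^2-z^\top R\Sigma z .$$
We have $-2\rho\,y^\top Rz\le\rho^3\|Ry\|^2+\rho^{-1}\|z\|^2$. Since $R\preceq\rho^{-2}I$ and $R\Sigma\succeq0$, this gives
$$Q(y,z)\le(1+\rho)\|y\|_R^2.\tag{5}$$
The form is chosen so that
$$\tfrac12\big(\Sigma\nabla_yQ-\rho\nabla_zQ\big)=\Sigma R(y-\rho z)+\rho^2Ry+z+\rho R\Sigma z=y+z.\tag{6}$$

Step $i$ adds $\eta s_i(Ag_i,-\rho Ab_i)$ to $(y_{i-1},z_{i-1})$. By (6) and Lemma 6.1, the first-order change in $Q$ has expectation
$$2\eta\,\mathbb E\langle h,y_{i-1}+z_{i-1}\rangle\ge\frac\eta{3W}.$$
Since $s_i^2=1$, the second-order change has expectation
$$\eta^2\,\mathbb E\,Q(Ag_i,-\rho Ab_i)=\eta^2(d-\rho k-\rho^2d)\ge\eta^2(d-2\rho k).$$
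Initially $\mathbb EQ=d$. Summing over the steps and applying (5),
$$(1+\rho)\,\mathbb E\|y_i\|_R^2\ge\tau_id+\frac{\eta i}{3W}-2\rho k.\tag{7}$$

It remains to normalize $\mu_i$. Let $G=[\mu_0,g_1,\dots,g_r]$. Given $V$, its columns are independent with law $\mathcal N(0,P_V/N)$. Also $\mu_i=Gc$ for a vector $c$ with $\|c\|^2=\tau_i$.

Let $\mathcal O$ be the event that all squared singular values of $G$ lie in $1\pm\rho$. Since $N\ge k^{5/2}$, we have $\sqrt{(r+1)/N}\le\rho/6$ for large $k$. Fact 2.3 gives
$$\Pr[\mathcal O^c]\le2e^{-N\rho^2/72}\le T^{-10}.\tag{8}$$
On $\mathcal O$, we have $\|\mu_i\|^2\le(1+\rho)\tau_i$.

To handle $\mathcal O^c$, note that $\|y_i\|_R^2\le2\|R^{1/2}AG\|_F^2$. The columns of $R^{1/2}AG$ are conditionally Gaussian with covariance at most $I$, so the right side has $L^2$ norm at most $4k(r+1)\le T$. By Cauchy–Schwarz, $\mathcal O^c$ contributes at most $T^{-4}\le\rho k$ to $\mathbb E\|y_i\|_R^2$. Combining this with (7),
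$$\mathbb E\|A\hat\mu_i\|_R^2\ge\frac{\tau_id+\eta i/(3W)}{(1+\rho)^2\tau_i}-3\rho k\ge d+\frac{\eta i}{24W}-5\rho k .$$
Averaging over $i\in\{0,\dots,r\}$ gives
$$\mathbb E\|Au\|_R^2\ge d+\frac{\sqrt r}{48W}-5\rho k\ge d+\rho k .\qquad∎$$

## D Proof of the load lemma

Let $B$ have as columns the vectors $b_i$ from all epochs. It has at most $T=n$ columns. By (8), Fact 2.3 and a union bound, the following hold with probability $1-o(1)$:

- The event $\mathcal O$ holds in every epoch, and $\|B\|\le3$.
- Every $b_i$ has norm at most $3/2$.
- The component of each $b_i$ orthogonal to $g_i$ and $\mu_{i-1}+\nu_{i-1}$ has norm at least $1/2$.

The last item uses the independence of $b_i$ from those two vectors.

On these events, $\|g_i\|^2\le1+\rho$, $\;1-\rho\le\|\mu_i\|^2\le3$, and $\|\nu_i\|\le3\rho$. Thus $\|\mu_i+\nu_i\|\ge1/2$. Low queries have norm at most $1$, and high queries have norm at least $(W/2-3)/3\ge\gamma$.

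Every query satisfies $\|3v\|\ge1/2$. Dropping indices, we obtain
$$\hat v\hat v^\top\preceq16\big(W^2\mu\mu^\top+W^2\nu\nu^\top+gg^\top+bb^\top\big).$$
We sum each term over all queries.

*The terms $b$ and $\nu$.* We have $\sum bb^\top\preceq9I$. Each $\nu$ is a combination of the vectors $b$ of its own epoch, with a coefficient vector of norm at most $\rho$. An epoch has $r$ queries, so $\sum\nu\nu^\top\preceq r\rho^2BB^\top\preceq9rI$.

*The term $g$.* The conditional mean of $\hat g\hat g^\top$ is $P_V/N$. These means sum to at most $r\sum_NN^{-1}I\preceq rLI$. By the first bound in (1) with $x=2L$, with probability at least $1-1/T$,
$$\sum gg^\top\preceq2\sum\hat g\hat g^\top\preceq CrLI .$$

*The term $\mu$.* For each epoch, let $M_N=\frac1{r+1}\sum_{i=0}^r\hat\mu_i\hat\mu_i^\top$. This is the conditional mean of $uu^\top$ just before $u$ is chosen. The deleted vectors are orthonormal, so $\sum uu^\top\preceq I$. By the second bound in (1), with probability at least $1-1/T$ we have $\sum_NM_N\preceq(2+4L)I$. Therefore
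$$\sum\mu\mu^\top\preceq3(r+1)\sum_NM_N\preceq CrLI .$$

Adding the four bounds shows that the load is at most $CW^2rL$. The total failure probability is below $0.05$ for large $k$. ∎
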